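\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Block Diagonal Riccati Approximation in Data-driven LQG Balanced Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zulfiqar, Song, Xiao, and Sreeram implement Linear Quadratic Gaussian (LQG) balanced truncation from transfer function samples at distinct points of the imaginary axis. Their method rests on a theorem about an LQG Riccati equation in modal form with damping $\epsilon$: if the samples have full column rank and $\epsilon$ is small, the stabilizing solution is within $O(\epsilon^2)$ of an explicit block diagonal matrix. Their proof applies the implicit function theorem twice.

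This paper gives a short algebraic proof. The diagonal blocks of the equation show that the filter gain, after scaling, consists of contractions, which bounds the off-diagonal blocks of the solution. A scalar identity then bounds the error in its diagonal blocks. The only result quoted is the classical existence theorem for Riccati equations. For distinct frequencies, the argument gives an explicit error constant, holds for every $\epsilon>0$, and needs no rank assumption.
\end{abstract}

\noindent\textbf{Keywords:} Balanced truncation, Data-driven, Error bound, Modal form, Riccati equation

\section{Introduction}\label{sec1}
Model order reduction replaces a large dynamical system by a small one with nearly the same input-output behavior. Balanced truncation (BT) \citep{moore1981} selects the states to be kept by means of two Gramians. In Linear Quadratic Gaussian BT (LQGBT) \citep{jonckheere1983}, this role passes to the solutions of the filter and controller Riccati equations.

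Both methods were formulated for systems with a known state-space realization. \citet{gosea2022} used quadrature to approximate BT from transfer function samples alone. \citet{reiter2025} carried this over to several Riccati-based variants, at the price of sampling spectral factors. \citet{zulfiqar2025} avoided spectral factors by using rational interpolation in place of quadrature. Their data-driven algorithms interpolate on the imaginary axis and give the interpolant lightly damped poles. This line of work is continued in \citep{zulfiqar2026a,zulfiqar2026b}.

Light damping is useful because it nearly decouples the modes, as has long been known for flexible structures \citep{jonckheere1984,gawronski1996}. Theorem 14 of \citet{zulfiqar2025}, in their Section 4.2, makes this precise for the LQG Riccati equation in modal form. For distinct frequencies, samples of full column rank, and small damping $\epsilon$, it gives a closed-form block diagonal approximation of the stabilizing solution with error $O(\epsilon^2)$. We take it as the main theorem of that paper, since it is the one theorem behind the data-driven implementations. The other theorems there concern samples in the right half-plane and are verified by direct computation. The only earlier proof known to us is in Appendix F of that paper, and it uses two nested applications of the implicit function theorem.

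In this work, the theorem is proved by estimating the stabilizing solution directly from the equation that it satisfies. No derivative or limit is taken. Distinctness of the frequencies is the only hypothesis needed, and the error constant is given in terms of the data.

Section \ref{sec2} states the theorem and the classical fact that is used. Section \ref{sec3} contains the entire proof. Section \ref{sec4} gives some consequences and an extension, none of which the proof requires. Section \ref{sec5} concludes.

\section{Preliminaries}\label{sec2}
Throughout, $j=\sqrt{-1}$, and $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. For Hermitian matrices, $M\succeq N$ means that $M-N$ is positive semidefinite. The $m\times m$ blocks of $M\in\mathbb{C}^{vm\times vm}$ are written $M_{ik}$.

\subsection{Block Diagonal Approximation in LQGBT \citep{zulfiqar2025}}
Let $\omega_1,\dots,\omega_v$ be real frequencies, and let $H_i=H(j\omega_i)\in\mathbb{C}^{p\times m}$ be samples of the strictly proper part of a transfer function. Nothing below depends on where the matrices $H_i$ come from. Put
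\[
S_v=\mathrm{diag}(j\omega_1,\dots,j\omega_v)\otimes I_m,\qquad L_v=\begin{bmatrix}I_m&\cdots&I_m\end{bmatrix},
\]
and, for $\epsilon>0$,
\[
\hat{A}=S_v-\epsilon I,\qquad \hat{B}=\epsilon L_v^T,\qquad \hat{C}=\begin{bmatrix}H_1&\cdots&H_v\end{bmatrix}.
\]
The equation of interest is
\begin{equation}\label{are}
\hat{A}\hat{P}+\hat{P}\hat{A}^*+\hat{B}\hat{B}^*-\hat{P}\hat{C}^*\hat{C}\hat{P}=0.
\end{equation}
A Hermitian solution $\hat{P}$ is called stabilizing if $\hat{A}-\hat{P}\hat{C}^*\hat{C}$ is Hurwitz.

\begin{theorem}[Zulfiqar, Song, Xiao, and Sreeram]\label{thm_old}
Suppose that the $\omega_i$ are distinct and non-zero and that every $H_i$ has full column rank. Put
\[
p_i(\epsilon)=\epsilon(H_i^*H_i)^{-1}\big((I_m+H_i^*H_i)^{\frac12}-I_m\big).
\]
Then one can find $\epsilon_0>0$ and $K>0$ such that, whenever $0<\epsilon\le\epsilon_0$, equation \eqref{are} has a unique stabilizing solution $\hat{P}$, and
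\[
\big\|\hat{P}-\mathrm{blkdiag}\big(p_1(\epsilon),\dots,p_v(\epsilon)\big)\big\|\le K\epsilon^2.
\]
\end{theorem}

\subsection{Stabilizing Solutions \citep{lancaster1995}}\label{sec2_2}
We use the following textbook fact; see \citet[Chapter 9]{lancaster1995}. \emph{For any complex matrices $\hat{A}$, $\hat{B}$, $\hat{C}$ of compatible sizes with $\hat{A}$ Hurwitz, equation \eqref{are} has exactly one stabilizing solution, and this solution is positive semidefinite.} The original proof starts from the same fact, which says nothing about the block structure of the solution or its dependence on $\epsilon$.

\section{Direct Proof of the Block Diagonal Approximation}\label{sec3}
Let us define
\[
Y_i=\big(I_m+(I_m+H_i^*H_i)^{\frac12}\big)^{-1},\qquad \tilde{P}=\epsilon\,\mathrm{blkdiag}(Y_1,\dots,Y_v).
\]
For $q\ge0$, the number $y=1/(1+\sqrt{1+q})$ lies in $(0,\frac12]$ and satisfies $2y+qy^2=1$ and $qy=\sqrt{1+q}-1$. Applying this to the eigenvalues of $H_i^*H_i$ gives
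\begin{equation}\label{Y}
0\prec Y_i\preceq\tfrac12I_m,\qquad 2Y_i+(H_iY_i)^*(H_iY_i)=I_m,
\end{equation}
and also $\epsilon Y_i=p_i(\epsilon)$ when $H_i$ has full column rank. Hence Theorem \ref{thm_old}, with any $\epsilon_0>0$ and any positive $K\ge K_0$, is contained in the next theorem.

\begin{theorem}\label{thm_new}
Let $\omega_1,\dots,\omega_v\in\mathbb{R}$ be distinct, and let $H_1,\dots,H_v\in\mathbb{C}^{p\times m}$ be arbitrary. For every $\epsilon>0$, equation \eqref{are} has a unique stabilizing solution $\hat{P}$, and
\[
\|\hat{P}-\tilde{P}\|\le K_0\epsilon^2,\qquad\text{where}\quad K_0=\max_i\sum_{k\ne i}\frac{2+\|H_k\|}{|\omega_i-\omega_k|}.
\]
\end{theorem}

\begin{proof}
Since $\hat{A}$ is Hurwitz, $\hat{P}$ exists, is unique, and is positive semidefinite. Write $\hat{P}=\epsilon X$, and let $F_i=\sum_kH_kX_{ki}$ be the $i$-th block column of $\hat{C}X$. The $(i,k)$-th block of \eqref{are}, divided by $\epsilon$, reads
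\begin{equation}\label{block}
\big(2\epsilon-j(\omega_i-\omega_k)\big)X_{ik}=\epsilon\,(I_m-F_i^*F_k).
\end{equation}

\emph{Off-diagonal blocks.} For $k=i$, equation \eqref{block} is
\begin{equation}\label{diag}
2X_{ii}+F_i^*F_i=I_m.
\end{equation}
As $X_{ii}\succeq0$, we have $\|F_i\|\le1$ for all $i$. Therefore \eqref{block} and the definition of $F_i$ give
\begin{equation}\label{off}
\|X_{ik}\|\le\frac{2\epsilon}{|\omega_i-\omega_k|}\quad(k\ne i),\qquad
\|F_i-H_iX_{ii}\|\le r_i:=\sum_{k\ne i}\frac{2\epsilon\|H_k\|}{|\omega_i-\omega_k|}.
\end{equation}

\emph{Diagonal blocks.} Let $\lambda\ge0$ be any eigenvalue of $Y_i^{-1/2}X_{ii}Y_i^{-1/2}$, so that $X_{ii}u=\lambda Y_iu$ for some unit vector $u$. Put $\alpha=\|F_iu\|$ and $\beta=\|H_iY_iu\|$. By \eqref{diag} and \eqref{Y}, both numbers lie in $[0,1]$, and
\[
1-\alpha^2=2u^*X_{ii}u=2\lambda\,u^*Y_iu=\lambda(1-\beta^2).
\]
Thus $1-\lambda=\alpha^2-\lambda\beta^2$. Adding $(1-\lambda)\alpha\beta$ to both sides gives
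\[
(1-\lambda)(1+\alpha\beta)=(\alpha+\beta)(\alpha-\lambda\beta).
\]
Here $\alpha+\beta\le1+\alpha\beta$, because $(1-\alpha)(1-\beta)\ge0$. Hence, by \eqref{off},
\[
|1-\lambda|\le|\alpha-\lambda\beta|=\big|\,\|F_iu\|-\|H_iX_{ii}u\|\,\big|\le r_i.
\]
This holds for every eigenvalue, so
\begin{equation}\label{on}
\|X_{ii}-Y_i\|\le\|Y_i\|\,\big\|Y_i^{-1/2}X_{ii}Y_i^{-1/2}-I_m\big\|\le r_i/2.
\end{equation}

Finally, $E=\hat{P}-\tilde{P}$ is Hermitian, so $\|E\|$ is its spectral radius. This is at most $\max_i\sum_k\|E_{ik}\|$, as one sees from the block row in which an eigenvector has its largest block. By \eqref{off} and \eqref{on}, each of these sums is at most $K_0\epsilon^2$.
\end{proof}

\begin{remark}
The scaling $\hat{P}=\epsilon X$ and the limiting equation in \eqref{Y} are due to \citet{zulfiqar2025}. Their proof solves for the off-diagonal part of $X$ as an implicit function of the diagonal part and substitutes it into the remaining equations. It then computes a Fr\'echet derivative, inverts it by simultaneous diagonalization, and applies the implicit function theorem again. The local branch obtained in this way must also be identified with the stabilizing solution. None of these steps is needed above, because the bound $\|F_i\|\le1$ applies to the stabilizing solution itself.
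\end{remark}

\begin{remark}
Two standard ideas are used. Reading a matrix equation with diagonal coefficients entry by entry, as in \eqref{block}, produces a Cauchy-like matrix. This is done for linear equations in \citep{zulfiqar2025}, and \citet{bini2009} exploit Cauchy-like structure for a Riccati equation. Comparing two positive matrices through their generalized eigenvalues is the idea behind the metric of \citet{thompson1963}; see \citep{gaubert2014} for its use with Riccati equations. No result of these papers is invoked.
\end{remark}

\section{Consequences for Data-driven LQGBT}\label{sec4}
The frequencies are assumed distinct throughout this section.

\subsection{Selection of the Damping Parameter}
Let $h=\max_i\|H_i\|$, so that $\tilde{P}\succeq\epsilon(1+\sqrt{1+h^2})^{-1}I$. For a tolerance $\delta\in(0,1)$, Theorem \ref{thm_new} shows that
\[
\epsilon K_0\big(1+\sqrt{1+h^2}\big)\le\delta\quad\Longrightarrow\quad(1-\delta)\tilde{P}\preceq\hat{P}\preceq(1+\delta)\tilde{P}.
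\]
In particular, $\hat{P}$ is then positive definite. The condition can be checked from the samples before any equation is solved.

\subsection{Sharpness of the Error Order}
By \eqref{off} and \eqref{on}, $F_i\to H_iY_i$ as $\epsilon\to0$. Equation \eqref{block} therefore gives
\[
\lim_{\epsilon\to0}\frac{\hat{P}_{ik}}{\epsilon^2}=\frac{j}{\omega_i-\omega_k}\big(I_m-(H_iY_i)^*(H_kY_k)\big),\qquad k\ne i.
\]
The limit is non-zero, since \eqref{Y} implies $\|H_iY_i\|<1$ for all $i$. Thus, for $v\ge2$, the error is of order exactly $\epsilon^2$, whatever the samples are.

\medskip
\noindent\textbf{Illustrative Example}\\
Take $v=2$, $m=p=1$, $H_1=jh$, and $H_2=-jh$ with $h>0$. Then $Y_1=Y_2=y=1/(1+\sqrt{1+h^2})$, and the limit above has modulus
\[
\frac{1+h^2y^2}{|\omega_1-\omega_2|}=\frac{2-2y}{|\omega_1-\omega_2|}.
\]
Since $y\to0$ as $h\to\infty$, the constant $2$ in the first inequality of \eqref{off} cannot be lowered.

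\subsection{Riccati Equation of the Interpolant}
The interpolant constructed in Section 4.2 of \citep{zulfiqar2025} has the state matrix $\hat{A}_p=S_v-\hat{B}L_v$, of which $\hat{A}$ is the diagonal part. The entries that are dropped have the same size $\epsilon$ as the damping, so Theorem \ref{thm_old} does not by itself apply to $\hat{A}_p$. The next proposition shows that the approximation is still valid.

\begin{proposition}\label{prop}
Let the $\omega_i$ be distinct and the $H_i$ arbitrary. For every $\epsilon>0$, equation \eqref{are} with $\hat{A}_p$ in place of $\hat{A}$ has a unique stabilizing solution $\hat{P}_p$, and $\|\hat{P}_p-\tilde{P}\|\le K_1\epsilon^2$ with $K_1$ independent of $\epsilon$.
\end{proposition}
\begin{proof}
See Appendix A.
\end{proof}

\begin{remark}
The controller Riccati equation, with samples at distinct frequencies $\nu_i$, is covered by taking $\omega_i=-\nu_i$ and $H_i=H(j\nu_i)^*$. The equations of $\mathcal{H}_\infty$ BT with $\gamma\ge1$ are covered by multiplying each $H_i$ by $\sqrt{1-\gamma^{-2}}$. In positive-real, bounded-real, and stochastic BT, the quadratic term has the opposite sign. Those equations lie outside the statement of Theorem \ref{thm_old}, and no claim is made about them here.
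\end{remark}

\section{Conclusion}\label{sec5}
For distinct frequencies, the block diagonal approximation of the LQG Riccati equation in modal form follows from the positivity of the stabilizing solution and one scalar identity. The proof recovers the theorem of \citet{zulfiqar2025} in full. It also removes the conditions on the rank of the samples and on the size of $\epsilon$, and it supplies an error constant from which $\epsilon$ can be chosen.

\section*{Appendix A}
\begin{proof}[Proof of Proposition \ref{prop}]
Put $J=L_v^TL_v$, so that $\hat{A}_p=S_v-\epsilon J$ and $\hat{B}\hat{B}^*=\epsilon^2J$. If $\hat{A}_pz=\mu z$ with $\|z\|=1$, then $\operatorname{Re}\mu=-\epsilon\|L_vz\|^2$. If $L_vz$ were zero, $z$ would be an eigenvector of $S_v$. It would then have exactly one non-zero block, which contradicts $L_vz=0$. So $\hat{A}_p$ is Hurwitz, and Section \ref{sec2_2} gives a unique stabilizing solution $\hat{P}_p=\epsilon X\succeq0$.

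The matrix $Z=\frac{\epsilon}{2}I-\hat{P}_p$ solves the Lyapunov equation
\[
\hat{A}_pZ+Z\hat{A}_p^*+\hat{P}_p\hat{C}^*\hat{C}\hat{P}_p=0.
\]
Hence $Z\succeq0$, and so $\|X\|\le\frac12$. The $(i,k)$-th block of the Riccati equation is
\[
j(\omega_i-\omega_k)X_{ik}=\epsilon\,\big(JX+XJ-J+X\hat{C}^*\hat{C}X\big)_{ik}.
\]
The matrix in parentheses is bounded independently of $\epsilon$, so $X_{ik}=O(\epsilon)$ for $k\ne i$. Here and below, the implied constants are valid for all $\epsilon>0$. For $k=i$ the left side vanishes. Moving every term that contains an off-diagonal block of $X$ to the other side gives
\[
R_i:=2X_{ii}+X_{ii}H_i^*H_iX_{ii}-I_m=O(\epsilon).
\]
With $\lambda\ge0$, $u$, and $\beta$ defined as in the proof of Theorem \ref{thm_new},
\[
u^*R_iu=\lambda(1-\beta^2)+\lambda^2\beta^2-1=(\lambda-1)(1+\lambda\beta^2).
\]
Thus $|\lambda-1|\le\|R_i\|$, and $\|X_{ii}-Y_i\|\le\|R_i\|/2$ as in \eqref{on}. Every block of $\hat{P}_p-\tilde{P}$ is therefore $O(\epsilon^2)$.
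\end{proof}

\end{document}
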